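\documentclass[letterpaper,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\T}{^{\intercal}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{The critical window size for sequential detection\\ of a rank-one change using extreme eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how short the sliding windows of an eigenvalue-based change detector can be. The covariance of a $p$-dimensional Gaussian stream changes from $I$ to $I+\theta uu\T$, with $\theta>0$ fixed and known and $u$ unknown. Windows have length at most $w\sim cp$, where $p\to\infty$, and the average run length $\gamma$ satisfies $(\log\gamma)/p\to\infty$. The usual design rule asks for $c\ge1/\theta^2$. We show that the critical value is instead the root $c_*$ of
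$2\theta^2\int_0^{c}(1+\theta\kappa)^2(1-\kappa)^{-1}d\kappa=1$,
which is smaller than both $1$ and $1/(2\theta^2)$. For $c\le c_*$, every procedure that sees only eigenvalues of such windows has worst-case delay of larger order than $\log\gamma$. For $c>c_*$ we find the optimal delay to first order. It is attained using the exact values of the largest and smallest nonzero eigenvalues of the windows of all lengths up to $w$.
\end{abstract}

\section{Introduction}

The emergence of a low-rank signal in a high-dimensional stream is often monitored through the spectrum of a sliding-window sample covariance matrix. Xie and Xie \cite{XX}, following \cite{XS}, raise an alarm when an extreme eigenvalue crosses a threshold. For a spike of strength $\theta$ in dimension $p$ they require a window of length $w\ge p/\theta^2$. This is the point at which the largest eigenvalue separates from the bulk \cite{BBP,BS}. For a single window the rule cannot be relaxed: if $w/p\to c<1/\theta^2$, the joint laws of all its eigenvalues before and after the change are contiguous \cite{OMH,PWBM}.

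A sequential procedure, however, sees the spectra of many overlapping windows. We ask how far the window can then be shortened. Later work has supplied further spectral procedures, such as Subspace-CUSUM \cite{XXM} and the monitoring scheme of \cite{BCLQ}. To our knowledge, neither the best delay for a given window size nor the smallest useful window has been identified.

We find both when $w$ is proportional to $p$, $\theta$ is fixed and known, and the average run length (ARL) $\gamma$ satisfies $\log\gamma\gg p$. The eigenvalues of the windows of length at most $cp$ carry an explicit amount $\cI(\theta,c)$ of information per sample, and $\cI$ vanishes exactly when $c\le c_*(\theta)$. The critical window $c_*p$ is always less than half of $p/\theta^2$, and always less than $p$. Above it, the optimal expected detection delay (EDD) is asymptotic to $(\log\gamma)/\cI$. Extreme eigenvalues attain this delay, provided that they are known exactly for all window lengths up to $w$.

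The problem reduces to testing for a spike when only a band of the Gram matrix is observed. Partially observed Wishart matrices were compared with Gaussian ensembles in \cite{BBH}. The closest information formulas concern rank-one signals in \emph{independent} Gaussian noise with a banded or block variance profile \cite{Bar,BR}. Those models suggest $c_*\approx1/(2\theta^2)$ for large $\theta$, since each sample is compared with about $2w$ others. They do not cover $w\asymp p$, where the dependence between Gram entries changes the answer. Our proof reduces the information to a log-determinant by an entropy inequality. We evaluate the log-determinant by revealing partial correlations one lag at a time. This gives a matrix product that resembles Biane's free multiplicative Brownian motion \cite{Biane}, and we analyze it with a Hamilton--Jacobi equation, an idea taken from \cite{DHK}.

Section II defines the procedures and the critical window. Section III states the results, and Section IV gives numerical values. The proofs follow the references.

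\section{Setup and detection procedures}

Under $\Pp^\tau$, the vectors $x_1,x_2,\ldots\in\mathbb{R}^p$ are independent, with
\[
x_t\sim\mathcal N(0,I)\quad(t\le\tau),\qquad x_t\sim\mathcal N(0,I+\theta uu\T)\quad(t>\tau).
\]
Here $\theta>0$ is known and the unit vector $u$ is unknown. This is problem (i) of \cite{XX}. Under $\Pp^\infty$ there is no change, and under $\Pp^0$ all samples are post-change.

\subsection{Window-limited procedures}

Let $G_{ij}=x_i\T x_j/p$. A \emph{window} $U$ is an interval of integers, and $G_U$ is the corresponding principal submatrix. Up to scale, $G_U$ and the sample covariance matrix of the window have the same nonzero eigenvalues. Define the \emph{band}
\[
\cG_t=(G_{ij}:\ i,j\le t,\ |i-j|<w).
\]
We consider two classes of stopping times.
\begin{itemize}
\item $\mathcal C^{\rm ext}_w$: the decision at time $t$ is based on the largest and smallest nonzero eigenvalues of the matrices $G_U$ with $U\subset[1,t]$ and $|U|\le w$.
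\item $\mathcal C^{\rm band}_w$: the decision at time $t$ is based on $\cG_t$.
\end{itemize}
The largest eigenvalue procedure of \cite{XX} lies in $\mathcal C^{\rm ext}_w\subset\mathcal C^{\rm band}_w$. The larger class allows the entire history of all eigenvalues of these windows, and of every other rotation-invariant statistic of a window. In particular, Subspace-CUSUM \cite{XXM} with window $w-1$ lies in $\mathcal C^{\rm band}_w$.

\subsection{Block CUSUM procedure}

\begin{lemma}[Extreme eigenvalues determine the band]\label{recon}
Let $w\le p$. Almost surely under each $\Pp^\tau$, the extreme eigenvalues of the $G_U$ with $U\subset[1,n]$, $|U|\le w$, determine $\cG_n$ up to the sign changes $x_t\mapsto-x_t$.
\end{lemma}

Let $\Lambda$ be the likelihood ratio of $\cG_n$ under $\Pp^0$ against $\Pp^\infty$. It does not depend on $u$ and is invariant under sign changes. Cut the stream into blocks of $n$ samples, let $\Lambda_j$ be this statistic computed within block $j$, and set
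\[
T_{\rm B}=n\cdot\inf\Big\{k:\ \max_{1\le i\le k}\sum_{j=i}^k\log\Lambda_j\ge\log\gamma\Big\}.
\]
By Lemma \ref{recon}, $T_{\rm B}\in\mathcal C^{\rm ext}_w$. We take $n=\lfloor\min\{p\log p,\sqrt{p\log\gamma}\}\rfloor$.

\subsection{Critical window size}

Let $c_*=c_*(\theta)\in(0,1)$ be the unique solution of
\begin{equation}\label{cstar}
2\theta^2\int_0^{c_*}\frac{(1+\theta\kappa)^2}{1-\kappa}\,d\kappa=1.
\end{equation}
The integrand exceeds $1$, so $c_*<1/(2\theta^2)$. Moreover, $2\theta^2c_*\to1$ as $\theta\to\infty$, and $c_*\to1$ as $\theta\to0$. For $0<c<1$ we write
\[
v=1+\theta,\qquad A=1+\theta c,\qquad b=v/A,\qquad z_0=\theta/v,\qquad s_c=-\log(1-c).
\]
For $c_*<c<1$, Proposition \ref{rate} below shows that exactly one pair $(\xi,\beta)\in(0,\theta)\times(0,b)$ satisfies
\begin{equation}\label{pair}
\xi(\theta-\xi)=\beta(b-\beta)=:a,\qquad\int_{\beta-1}^{\xi}\frac{dx}{x^2+x+a}=s_c,
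\end{equation}
with an absolutely convergent integral. Define
\begin{equation}\label{info}
2\,\cI(\theta,c)=\begin{cases}
0,&0<c\le c_*,\\[2pt]
(\theta-\xi)-(b-\beta)+as_c+\dfrac12\log\dfrac{\xi\beta}{\theta b},&c_*<c<1,\\[6pt]
\theta-\log(1+\theta),&c\ge1.
\end{cases}
\end{equation}

\section{Theoretical analysis}

The ARL of $T$ is $\E^\infty[T]$. An arbitrary procedure could be tuned to one change time, so we take the worst case over $\tau$. The delays of Pollak \cite{Pollak} and Lorden \cite{Lorden71} are
\[
{\rm EDD}(T)=\sup_\tau\E^\tau[T-\tau\mid T>\tau]\ \le\ \overline{\rm EDD}(T)=\sup_\tau\operatorname*{ess\,sup}\E^\tau[(T-\tau)^+\mid x_1,\ldots,x_\tau].
\]
For $T\in\mathcal C^{\rm band}_w$, neither depends on $u$.

\subsection{Background}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_\nu$ for the Schatten norms, and $\Hh$ for differential entropy. Besides textbook inequalities, we use four facts.

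\noindent\textbf{(F1)} \cite{Stam,DCT} A random vector in $\mathbb{R}^k$ with finite second moment and finite Fisher information matrix $J$ has entropy at least $\frac12\log\det(2\pi eJ^{-1})\ge\frac k2\log(2\pi ek/\tr J)$.

\noindent\textbf{(F2)} \cite[Prop.~10.4]{HMT} For $2\le k\le d-2$ and $x\ge1$, the pseudoinverse of a $k\times d$ standard Gaussian matrix has norm at least $xe\sqrt d/(d-k+1)$ with probability at most $x^{-(d-k+1)}$.

\noindent\textbf{(F3)} \cite[Prop.~4.3]{HNTW} If $\nu\ge2$ and $X,Y$ are random matrices with $\E[Y\mid X]=0$, then
$(\E\|X+Y\|_\nu^\nu)^{2/\nu}\le(\E\|X\|_\nu^\nu)^{2/\nu}+(\nu-1)(\E\|Y\|_\nu^\nu)^{2/\nu}$.

\noindent\textbf{(F4)} \cite{Lorden70,Lorden71} Consider i.i.d.\ observations whose log-likelihood ratio $Z$ has post-change mean $D>0$. CUSUM with threshold $\log\gamma$ has ARL at least $\gamma$ and Lorden delay at most $(\log\gamma)/D+\E^0[(Z^+)^2]/D^2$.

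\subsection{Optimal EDD}

\begin{theorem}[Lower bound and matching procedure]\label{main}
Fix $\theta,c>0$. Let $p\to\infty$ with $w/p\to c$ and $(\log\gamma)/p\to\infty$.

\noindent(a) Every sequence of procedures $T\in\mathcal C^{\rm band}_w$ with $\E^\infty[T]\ge\gamma$ satisfies
\[
\liminf\frac{{\rm EDD}(T)}{\log\gamma}\ge\frac1{\cI(\theta,c)}.
\]
In particular, ${\rm EDD}(T)/\log\gamma\to\infty$ if $c\le c_*$.

\noindent(b) If $c>c_*$, then $\cI(\theta,c)>0$, and there are procedures $T\in\mathcal C^{\rm ext}_w$ with $\E^\infty[T]\ge\gamma$ and $\overline{\rm EDD}(T)/\log\gamma\to1/\cI(\theta,c)$. For $c<1$ one can take $T=T_{\rm B}$.
\end{theorem}

\noindent\emph{Remark:} For $c\ge1$, $\cI$ is the Kullback--Leibler (KL) divergence of one full sample. In this regime, windows of length $p$ therefore match the CUSUM that knows $u$ to first order, for every fixed $\theta$.

\noindent\emph{Remark:} Part (a) covers procedures with a single window length. Part (b) uses all lengths up to $w$, and we make no claim about the numerical stability or the computational cost of $T_{\rm B}$. The theorem does not address $\log\gamma=O(p)$.

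\subsection{Information carried by overlapping windows}

In this subsection we assume
\begin{equation}\label{regime}
p\to\infty,\qquad w/p\to c\in(0,1),\qquad n/p\to\infty,\qquad n\le p\log p.
\end{equation}
Let $D_n=\E^0\log\Lambda$ be the KL divergence between the laws of $\cG_n$ under $\Pp^0$ and $\Pp^\infty$. Let $D_n^+$ be the corresponding divergence for $(\cG_n,x_1,\ldots,x_{w-1})$.

\begin{proposition}[Information rate]\label{rate}
For $c_*<c<1$, the system \eqref{pair} has a unique solution and $\cI(\theta,c)>0$. Under \eqref{regime}, both $D_n/n$ and $D_n^+/n$ converge to $\cI(\theta,c)$. Finally, $\cI(\theta,c)\to\cI(\theta,1)$ as $c\uparrow1$.
\end{proposition}

Two lemmas lead to this result. Let $U_t=[t-w+1,t]$ and $V_t=[t-w+1,t-1]$. Pad each $G_U^{-1}$ with zeros to size $n\times n$, and define
\[
M=\sum_{t=w}^n\Big[A\big(G_{U_t}^{-1}-G_{V_t}^{-1}\big)+\frac\theta p\,G_{V_t}^{-1}\Big]\succeq0.
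\]
We will see that $\E^0\tr M=O(n)$, so the mean spectral distributions of $M$ under $\Pp^0$ are tight. Let $\mu$ be their weak limit along any convergent subsequence, and put $\Phi(z)=\int\log(x-z)\,d\mu(x)$.

\begin{lemma}[Reduction to a log-determinant]\label{entropy}
Under \eqref{regime}, $D_n^+=D_n+o(n)$. The measure $\mu$ is carried by $[z_0,\infty)$, and along the subsequence
\[
2D_n/n\to\theta+1-b-\log b+s_c-\Phi(z_0).
\]
\end{lemma}

\begin{lemma}[Value of the log-determinant]\label{logdet}
For $0<\beta\le b$, the system
\begin{equation}\label{ode}
h'=r,\qquad r'=(1+2h)r,\qquad h(0)=\beta-1,\qquad r(0)=(b-1)\beta
\end{equation}
has a solution on $[0,s_c]$. Put
\[
z(\beta)=\frac{\theta h(s_c)}{r(s_c)},\qquad L(\beta)=\log\frac\theta{r(s_c)}+\int_0^{s_c}(1+h)^2\,ds.
\]
Under \eqref{regime}, $\Phi(z(\beta))=L(\beta)$ whenever $z(\beta)<0$.
\end{lemma}

The equation $z(\beta)=z_0$ always has the root $\beta=b$, which corresponds to zero information. A second, smaller root appears exactly when $c>c_*$.

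\section{Numerical examples}

Table \ref{tab} compares \eqref{cstar} with the single-window rule. For $\theta=1$, formula \eqref{info} gives $\cI\approx0.004$ at $c=0.5$, $\cI\approx0.044$ at $c=0.9$, and $\cI\approx0.153$ at $c=1$. In this example the information rises from zero to its full value over window sizes at which no single window separates the two hypotheses.

\begin{table}[h]
\centering
\caption{Window length in units of the dimension $p$.}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\theta$&$0.5$&$1$&$2$&$4$\\\hline
single-window rule $1/\theta^2$&$4$&$1$&$0.25$&$0.0625$\\\hline
critical value $c_*$&$0.73$&$0.31$&$0.098$&$0.028$\\\hline
\end{tabular}
\end{table}

\clearpage

\begin{proof}[Proof of Lemma \ref{recon}]
Choose the signs so that every $G_{t,t+1}>0$. Windows of lengths one and two then give the diagonal and the first off-diagonal. We continue by induction on the length. Let $U=[s,t]$ have nonempty interior $W=[s+1,t-1]$, and suppose that all entries of $G_U$ except the corner $G_{st}$ are known.

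If $\lambda$ is not an eigenvalue of $G_W$, the Schur complement formula shows that $\det(G_U-\lambda I)$ is a polynomial of degree exactly two in $G_{st}$, symmetric about
\[
\psi(\lambda)=G_{s,W}(G_W-\lambda I)^{-1}G_{W,t}.
\]
A second corner value with the same two extreme eigenvalues would therefore force $\psi(\lambda_{\max})=\psi(\lambda_{\min})$. This condition is unaffected by sign changes, and $G_U$ has a density. It suffices to show that the condition is well defined and fails Lebesgue-almost everywhere.

Fix generic values of all entries except $G_{ss}$. By strict interlacing, for every real $G_{ss}$ both extreme eigenvalues are simple and lie outside the convex hull of the spectrum of $G_{[s+1,t]}$. Hence $\psi(\lambda_{\max})-\psi(\lambda_{\min})$ is well defined and analytic in $G_{ss}$. As $G_{ss}\to\infty$, it tends to $-\psi(\lambda_{\min}(G_{[s+1,t]}))$, which is generically nonzero. It thus has countably many zeros, and Fubini's theorem finishes the proof.
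\end{proof}

\begin{proof}[Proof of Lemma \ref{entropy}]
Expectations are under $\Pp^0$. For random quantities, $O(\cdot)$ and $o(\cdot)$ are meant in $L^\nu$ for every fixed $\nu$, uniformly in $t$.

\emph{Step 1: the posterior.} Write $x_t=y_tu+x_t'$ with $x'_t\perp u$, so that $G=G'+yy\T/p$. The matrix $G'$ is independent of $y$ and has the same law under both hypotheses. The entries of $y$ are i.i.d.\ Gaussian with variance $1$ under $\Pp^\infty$ and $v$ under $\Pp^0$. Let $q_U=y\T G_U^{-1}y/p$, the squared length of the projection of $u$ on the span of the window. Under $\Pp^\infty$, given $G_U$, the vector $(pG_U)^{-1/2}y_U$ is distributed as $|U|$ coordinates of a uniform unit vector. The conditional density of $y_U$ is therefore
\[
\pi_U=\frac{\Gamma(p/2)}{\Gamma((p-|U|)/2)\,(\pi p)^{|U|/2}}\,(\det G_U)^{-1/2}(1-q_U)^{(p-|U|-2)/2},\qquad q_U<1.
\]

For standard Gaussian vectors, the law of the new band entries at time $t$, given all earlier vectors, depends only on $G_{V_t}$. The density of the band is thus the Wishart density on $V_w$ times the ratios of the Wishart densities on $U_t$ and $V_t$, $w\le t\le n$ (cf.\ \cite{DL}). Apply this to $G$ and $G'$ and use Bayes' formula. The densities of $y$ given $\cG_n$ under $\Pp^\infty$ and $\Pp^0$ are
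\begin{equation}\label{post}
\pi^\infty=\pi_{V_w}\prod_{t=w}^n\frac{\pi_{U_t}}{\pi_{V_t}},\qquad\pi^0=\pi^\infty\,v^{-n/2}e^{z_0|y|^2/2}/\Lambda,
\end{equation}
on the set where all $q_{U_t}<1$.

\emph{Step 2: one window.} Put $m=p-w+1$, and abbreviate $U=U_t$, $V=V_t$. Let $X_V$ have columns $x_j$, $j\in V$. Let $\sqrt p\,\sigma_t$ be the length of the residual of $x_t$ after projection on their span. Let $\eta_t$ be the cosine of the angle between this residual and the residual of $u$. Then $1-q_U=(1-q_V)(1-\eta_t^2)$, and
\[
G_U^{-1}-G_V^{-1}=f_tf_t\T,\qquad f_t=\sigma_t^{-1}\big(e_t-G_V^{-1}X_V\T x_t/p\big).
\]

Since $G_U\succeq G'_U$, (F2) gives $\|G_U^{-1}\|=O(1)$. Hence $|f_t|=O(1)$ and $\E\tr M=O(n)$. Next, $(1-q_V)^{-1}=1+y\T G_V'^{-1}y/p$ has the law of $1+v\chi^2_{w-1}/\chi^2_m$, with independent chi-squares. Given the past, the residual of $x_t$ is an $m$-dimensional Gaussian vector. Its variance is $1+\theta(1-q_V)$ along the residual of $u$ and $1$ in the other directions. Since $1+\theta(1-c)/A=b$, we get
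\begin{equation}\label{typ}
\frac1{1-q_V}=\frac A{1-c}+o(1),\qquad\sigma_t^{\pm2}=(1-c)^{\pm1}+o(1),\qquad\frac{m\eta_t^2}{1-\eta_t^2}=bZ_t^2+o(1),
\end{equation}
where $Z_t$ is standard normal and independent of the past. Also
\[
\frac{\pi_U}{\pi_V}=\frac{\Gamma(m/2)}{\Gamma((m-1)/2)\sqrt{\pi p}}\;\sigma_t^{-1}(1-q_V)^{-1/2}(1-\eta_t^2)^{(m-3)/2}.
\]
Thus $2\,\E\log(\pi_U/\pi_V)\to-\log(2\pi)+\log A+s_c-b$, and the same bounds give $\E\log\pi_{V_w}=O(p)$. Taking logarithms and expectations in \eqref{post} yields
\begin{equation}\label{Dn}
\frac{2D_n}n=\theta-b-\log b+s_c-\log(2\pi)+\frac2n\Hh[y\mid\cG_n]+o(1).
\end{equation}

\emph{Step 3: the score is nearly linear.} Let $S=-\nabla_y\log\pi^0$, $H=M-z_0I$, and $\Delta=S-Hy$. We claim that
\begin{equation}\label{score}
\E|\Delta|^2=o(n).
\end{equation}
Set $d_t=G_{V_t}^{-1}y$ and $\zeta_t=f_tf_t\T y$. Then $|d_t|=O(\sqrt p)$. Also $|\zeta_t|=O(1)$, because $(f_t\T y)^2=p(1-q_V)\eta_t^2$. Differentiating \eqref{post} gives
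\[
\Delta=\frac{(m-2)d_w}{p(1-q_{V_w})}+\sum_{t=w}^n\Delta_t,\qquad
\Delta_t=\Big(\frac{m-3}{p(1-q_{U_t})}-A\Big)\zeta_t+\Big(\frac{(m-2)\eta_t^2-1}{1-q_{U_t}}-\theta\Big)\frac{d_t}p.
\]
The first term of $\Delta$ has squared norm $O(p)=o(n)$, and $|\Delta_t|=o(1)$ by \eqref{typ}.

Let $\E_{t-1}$ denote expectation given $x_1,\ldots,x_{t-1}$. We show that $|\E_{t-1}\Delta_t|=o(p^{-1/2})$. By \eqref{typ}, the second bracket has conditional mean $(b-1)A/(1-c)-\theta+o(1)=o(1)$. In the first bracket we may replace $q_{U_t}$ by $q_{V_t}$ at a cost of $O(1/p)$. That bracket is then $o(1)$ and known at time $t-1$. Finally,
$\zeta_t=\varphi_t(e_t-G_V^{-1}X_V\T x_t/p)$, where $\varphi_t=f_t\T y/\sigma_t=O(1)$ is odd in $x_t$. Therefore
\[
|\E_{t-1}\zeta_t|\le\|G_V^{-1}X_V\T/p\|\,|\E_{t-1}\varphi_tx_t|\le\big(\|G_V^{-1}\|/p\big)^{1/2}\big(v\,\E_{t-1}\varphi_t^2\big)^{1/2}=O(p^{-1/2}).
\]
This proves the bound on $\E_{t-1}\Delta_t$. Martingale differences are orthogonal, and each coordinate is in the support of at most $w$ of the $\Delta_t$. Hence
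\[
\E\Big|\sum_t\Delta_t\Big|^2\le2\sum_t\E|\Delta_t|^2+2w\sum_t\E|\E_{t-1}\Delta_t|^2=o(n),
\]
which proves \eqref{score}.

\emph{Step 4: the entropy.} The identity $\nabla\pi^0=-S\pi^0$ holds in the weak sense on all of $\mathbb{R}^n$. To see this, insert the cutoff $\prod_t\chi((1-q_{U_t})/\delta)$, where $\chi$ is smooth, equals $0$ on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. Its gradient tends to zero pointwise as $\delta\to0$. It is dominated by a multiple of $\sum_t|\nabla q_{U_t}|/(1-q_{U_t})$, which is integrable by Step 2. Since $S$ and $y$ are square integrable, integration by parts gives
\[
\E[Sy\T\mid\cG_n]=I.
\]

The conditional Fisher information is therefore $J=\E[SS\T\mid\cG_n]=H+\E[S\Delta\T\mid\cG_n]$. Taking traces and using \eqref{score} and Cauchy--Schwarz, we obtain $\E|S|^2=O(n)$. Then $\E\|J-H\|_1\le\E|S||\Delta|=o(n)$. So the mean spectral distributions of $J$ and $H$ have the same limit. As $J\succeq0$, $\mu$ is carried by $[z_0,\infty)$. The first absolute moments of these distributions are bounded. Consequently, for $\epsilon>0$, both $n^{-1}\E\log\det(J+\epsilon I)$ and $n^{-1}\E\log\det(|H|+\epsilon I)$ tend to $\Phi(z_0-\epsilon)$.

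By (F1), $\liminf\frac2n\Hh[y\mid\cG_n]\ge\log(2\pi e)-\Phi(z_0-\epsilon)$. For the upper bound, note that
\[
\E\,y\T|H|y=\E\,y\T\sgn(H)(S-\Delta)=\E\tr\sgn(H)+o(n)\le n+o(n).
\]
Comparison with the centered Gaussian density of precision $|H|+\epsilon I$ now gives
\[
\limsup\tfrac2n\Hh[y\mid\cG_n]\le\log(2\pi e)-\Phi(z_0-\epsilon)+\epsilon v.
\]
Letting $\epsilon\downarrow0$ shows that $\Phi(z_0)$ is finite and that $\frac2n\Hh[y\mid\cG_n]\to\log(2\pi e)-\Phi(z_0)$. Together with \eqref{Dn}, this gives the limit of $D_n/n$.

\emph{Step 5: $D_n^+$.} Given $(\cG_n,y_{V_w})$, the vectors $x'_1,\ldots,x'_{w-1}$ form a uniformly rotated configuration with known Gram matrix, under either hypothesis. Integrating $\pi^\infty$ over $y_n,\ldots,y_w$ in this order leaves $\pi_{V_w}$. Hence
\[
0\le D_n^+-D_n=-\Hh[y_{V_w}\mid\cG_n]-\E\log\pi_{V_w}.
\]
The conditional score of $y_{V_w}$ is $\E[S_{V_w}\mid y_{V_w},\cG_n]$, whose second moment is $O(n)$. By (F1) and Jensen's inequality, the right side is at most $O(w\log(n/w))+O(p)=o(n)$.
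\end{proof}

\begin{proof}[Proof of Lemma \ref{logdet}]
Put $\kappa=1-(1-c)e^s$, which decreases from $c$ to $0$ as $s$ runs over $[0,s_c]$. For $\beta=b$, the solution of \eqref{ode} is
\begin{equation}\label{special}
h=\frac{\theta(1-\kappa)}{1+\theta\kappa},\qquad r=h(1+h).
\end{equation}
In the variables $(h,\log r)$ the system is cooperative, so solutions increase with $\beta$. For $\beta\le b$ they are bounded above by \eqref{special} and satisfy $r>0$ and $h\ge\beta-1$. They therefore exist on $[0,s_c]$. Now fix $z<0$.

\emph{Step 1: removing the spike.} Let $M'$ be defined like $M$, but from $G'$. By the Sherman--Morrison formula,
\[
G_{U_t}'^{-1}-G_{U_t}^{-1}=\frac{(d_t+\zeta_t)(d_t+\zeta_t)\T}{p(1-q_{U_t})},\qquad G_{V_t}'^{-1}-G_{V_t}^{-1}=\frac{d_td_t\T}{p(1-q_{V_t})}.
\]
By the estimates in the preceding proof, these matrices have trace norm $O(1)$, and their difference has trace norm $O(p^{-1/2})$. Thus $\E\|M-M'\|_1=o(n)$, and the mean spectral distribution of $M'$ also tends to $\mu$.

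\emph{Step 2: the lattice recursion.} For the window $[t-k,t]$, take the unit residuals of $x'_t$ and of $x'_{t-k}$ after projection on the other $k$ vectors of the window. Let the rows $F_{k,t}$ and $B_{k,t-k}$ hold their coefficients in terms of the $x'_j/\sqrt p$, $t-k\le j\le t$. Gram--Schmidt gives $G_{[s,s+j]}'^{-1}=\sum_{k=0}^jF_{k,s+k}\T F_{k,s+k}$. It also gives the classical lattice recursion
\begin{equation}\label{lattice}
\begin{pmatrix}F_{k,t}\\B_{k,t-k}\end{pmatrix}=\frac1{\sqrt{1-\rho_{k,t}^2}}\begin{pmatrix}1&-\rho_{k,t}\\-\rho_{k,t}&1\end{pmatrix}\begin{pmatrix}F_{k-1,t}\\B_{k-1,t-k}\end{pmatrix},
\end{equation}
where $\rho_{k,t}$ is the inner product of the two unit residuals on the right.

These partial correlations are independent (cf.\ \cite{Joe}). Indeed, orthonormalize $x'_{t-1},x'_{t-2},\ldots$ within the band and complete them to a basis of $u^\perp$. The coordinates $Z_1,\ldots,Z_{p-1}$ of $x'_t$ are independent standard normals, independent of the past, and $\rho_{k,t}=Z_k/(Z_k^2+\cdots+Z_{p-1}^2)^{1/2}$. In particular, $\rho_{k,t}$ is symmetric and $\E\rho_{k,t}^2=1/(p-k)$.

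We now make two changes. First, we start \eqref{lattice} from $F_{0,t}=B_{0,t}=e_t\T$ in place of $e_t\T/\sqrt{G'_{tt}}$. This is a diagonal congruence, which multiplies each eigenvalue by a factor between $\min_tG'_{tt}$ and $\max_tG'_{tt}$. Both tend to $1$ in probability. Second, we take $t$ modulo $n$, adding independent $\rho_{k,t}$ with the same laws for $t\le k$. Let $F_k,B_k$ be the $n\times n$ matrices with these rows, and put
\[
K_k=F_k\T F_k,\qquad Q_k(\alpha)=\alpha K_k+\frac\theta p\sum_{j=0}^{k-1}K_j-zI,\qquad\phi_k(\alpha)=\frac1n\E\log\det Q_k(\alpha).
\]
The rescaled $M'$ consists of those terms of $Q_{w-1}(A)+zI$ whose windows start in $[1,n-w+1]$. All other terms are supported on a common set of at most $2w=o(n)$ coordinates. Neither change affects the limit $\mu$. Step 3 shows that $\E\tr K_k=O(n)$, so
\begin{equation}\label{philim}
\phi_{w-1}(A)\to\Phi(z).
\end{equation}

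\emph{Step 3: norm bounds.} Write $P_k=\binom{F_k}{B_k}=\Pi_k\binom II$, where $\Pi_k=\Theta_k\cdots\Theta_1$ and $\Theta_k$ is a direct sum of the $n$ blocks in \eqref{lattice}. Each $\Theta_k$ preserves the quadratic form with matrix ${\rm diag}(I,-I)$. Hence $B_k\T B_k=K_k\succ0$ and $\|\Pi_k^{-1}\|=\|\Pi_k\|$. Both $\E\Theta_k$ and $\E\Theta_k^2$ are scalar matrices of the form $(1+O(1/p))I$. It follows that $\E\tr K_k=O(n)$ and
\begin{equation}\label{slow}
\E\|\Pi_k\Pi_j^{-1}-I\|_2^2=O\big(n(k-j)/p\big),\qquad j<k<w.
\end{equation}

We claim that $N=\max_{k<w}\|\Pi_k\|$ is $p^{o(1)}$ in every $L^\nu$. Let $\Omega$ be the diagonal matrix whose $i$th entry is the norm of the block of $\Theta_k-\E\Theta_k$ containing $i$. Then $\E\Omega^\nu=O(p^{-\nu/2})I$. For $\nu\ge2$, the Lieb--Thirring inequality gives
\[
\|(\Theta_k-\E\Theta_k)\Pi_{k-1}\|_\nu^\nu\le\tr\big(\Omega\Pi_{k-1}\Pi_{k-1}\T\Omega\big)^{\nu/2}\le\tr\big[\Omega^\nu(\Pi_{k-1}\Pi_{k-1}\T)^{\nu/2}\big].
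\]
By independence and (F3), $\E\|\Pi_k\|_\nu^\nu\le(1+C_\nu/p)\,\E\|\Pi_{k-1}\|_\nu^\nu$. Thus $\E N^\nu=O(nw)$ for every fixed $\nu$, and the claim follows from Lyapunov's inequality.

\emph{Step 4: adding one lag.} The estimates below are uniform in $k<w$ and in $\alpha$ in compact subsets of $(0,\infty)$. Let $R_k=P_kQ_k^{-1}P_k\T$, with blocks $R_k^{FF},R_k^{FB},R_k^{BF},R_k^{BB}$. Each block has norm at most $1/\alpha$, and
\[
g_k:=\phi_k'(\alpha)=n^{-1}\E\tr R_k^{FF}=n^{-1}\E\tr R_k^{BB}.
\]
Let $\rho={\rm diag}(\rho_{k,t})_t$ and $R=R_{k-1}^{FF}$. Let $O$ be the orthogonal matrix such that row $t$ of $OF_{k-1}$ is $B_{k-1,t-k}$. Both $R$ and $O$ are independent of $\rho$. By \eqref{lattice}, $K_k-K_{k-1}=F_{k-1}\T XF_{k-1}$, where
\[
X=(I-\rho O)\T(I-\rho^2)^{-1}(I-\rho O)-I=-(\rho_1O+O\T\rho_1)+\rho_2+O\T\rho_2O,\qquad\rho_i=\rho^i(I-\rho^2)^{-1}.
\]
Therefore $\det Q_k/\det Q_{k-1}=\det(I+Y)$, with $Y=R^{1/2}(\alpha X+\theta I/p)R^{1/2}$.

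We have $I+Y\succeq(1-\|\rho\|)^2I$. In every $L^\nu$, $(1-\|\rho\|)^{-1}=O(1)$ and $\|\rho_i\|\le p^{-i/2+o(1)}$. So $\log\det(I+Y)$ equals $\tr Y-\frac12\tr Y^2$ up to an expected error $np^{-3/2+o(1)}$. To the same accuracy, only the $\rho_1$ terms contribute to $\tr Y^2$. The diagonal entries of $\rho_1$ are independent and centered. Their variance, and the mean of the diagonal entries of $\rho_2$, are $(p-k)^{-1}+O(p^{-2})$. Averaging over $\rho$ gives
\begin{equation}\label{step}
\phi_k-\phi_{k-1}=\frac{\theta g_{k-1}}p+\frac{2\alpha g_{k-1}-\alpha^2\Xi_{k-1,k}}{p-k}+o(1/p),
\end{equation}
where
\[
\Xi_{j,k}=\frac1n\E\sum_t\Big[(R_j^{FF})_{tt}(R_j^{BB})_{t-k,t-k}+(R_j^{FB})_{t,t-k}^2\Big].
\]

\emph{Step 5: averaging over lags.} Let $\ell=\lfloor p^{3/4}\rfloor$. We claim that, uniformly in $j<w-\ell$,
\begin{equation}\label{avg}
\frac1\ell\sum_{k=j+1}^{j+\ell}\big(\Xi_{k-1,k}-g_{k-1}^2\big)\to0.
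\end{equation}
Since $\|Q_k^{-1}\|\le1/|z|$, the resolvent identity bounds the change in $PQ^{-1}P\T$, in any Schatten norm, by
\begin{equation}\label{pert}
C\big(N\|\delta P\|_\nu+N^2\|\delta Q\|_\nu\big).
\end{equation}
Here $\delta P,\delta Q$ are the changes in $P,Q$, and $N$ is the larger of its two values. For $j\le k\le j+\ell$, this gives $\|R_k-R_j\|_2\le CN^4(\|\Pi_k\Pi_j^{-1}-I\|_2+\sqrt n\,\ell/p)$. By \eqref{slow}, $\E\|R_k-R_j\|_2\le\sqrt n\,p^{-1/8+o(1)}$. In \eqref{avg} we may thus replace $\Xi_{k-1,k}$ by $\Xi_{j,k}$, and $g_{k-1}$ by $g_j$.

After averaging over $k$, the $R^{FB}_j$ term is at most $\E\|R_j^{FB}\|_2^2/(n\ell)=O(1/\ell)$. The other term is $n^{-1}\sum_t\E[(R_j^{FF})_{tt}W_t]/\ell$, where $W_t$ is a sum of $\ell$ consecutive diagonal entries of $R_j^{BB}$. By cyclic symmetry, $\E W_t=\ell g_j$. It remains to show that ${\rm Var}\,W_t=o(\ell^2)$.

Resample one $\rho_{i,t'}$. This changes $\Theta_i$ by a matrix $\delta\Theta$ of trace norm $O(p^{-1/2})$ in every $L^\nu$. Each $\Pi_k$ with $k\ge i$ changes by $\Pi_k\Pi_i^{-1}\,\delta\Theta\,\Pi_{i-1}$. By \eqref{pert} with $\nu=1$, $W_t$ changes by at most $CN^6\|\delta\Theta\|_1$. The Efron--Stein inequality gives
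\[
{\rm Var}\,W_t\le nw\,p^{-1+o(1)}=p^{1+o(1)}=o(\ell^2),
\]
and \eqref{avg} follows.

\emph{Step 6: characteristics.} The function $g_k(\alpha)$ is an average of functions $1/(\alpha+x)$ with $x\ge0$. All its derivatives are therefore bounded on compact subsets of $(0,\infty)$, uniformly in $k$ and $p$. Also $\phi_k-\phi_{k-1}=O(1/p)$. By the Arzel\`a--Ascoli theorem, along a further subsequence $\phi_{\lfloor\kappa(w-1)/c\rfloor}(\alpha)$ converges locally uniformly to a function $f(s,\alpha)$. The $\alpha$-derivatives converge as well, and their limits are jointly continuous. Summing \eqref{step} and using \eqref{avg}, we obtain the integrated form of
\[
\partial_sf=-\Psi(s,\alpha,f_\alpha),\qquad\Psi(s,\alpha,g)=\theta(1-\kappa)g+2\alpha g-\alpha^2g^2,\qquad f(s_c,\alpha)=\log(\alpha-z).
\]
In particular, $f$ and $f_\alpha$ are continuously differentiable.

Take $z=z(\beta)<0$, and set $g(s)=r/(\theta(1-\kappa))$ and $\alpha(s)=(1+h)/g>0$. Then \eqref{ode} becomes $\alpha'=\Psi_g$, $g'=-\Psi_\alpha$, with $\alpha(0)=A$ and $\alpha(s_c)-z=1/g(s_c)$. The function $\hat g(s)=f_\alpha(s,\alpha(s))$ agrees with $g$ at $s_c$ and satisfies
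\[
\hat g'=-\Psi_\alpha(s,\alpha,\hat g)+f_{\alpha\alpha}\,\big[\Psi_g(s,\alpha,g)-\Psi_g(s,\alpha,\hat g)\big].
\]
Gronwall's inequality gives $\hat g=g$. Hence $\frac d{ds}f(s,\alpha(s))=-\Psi+g\Psi_g=-(1+h)^2$, and so $f(0,A)=L(\beta)$. The lemma follows from \eqref{philim}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rate}]
The system \eqref{ode} has the first integral $r=h^2+h+a$, where $a=\beta(b-\beta)$. Thus $(1+h)^2=h'+\frac12(\log r)'+\frac12-a$, and
\begin{equation}\label{closed}
s_c=\int_{\beta-1}^{h(s_c)}\frac{dx}{x^2+x+a},\qquad
L(\beta)=h(s_c)-\beta+1+\big(\tfrac12-a\big)s_c-\frac12\log\frac{r(0)r(s_c)}{\theta^2}.
\end{equation}
By \eqref{special}, $z(b)=z_0$ and $L(b)=\theta+1-b-\log b+s_c$. As $\beta\downarrow0$, we have $r\to0$ and $h\to-1$ uniformly, so $z(\beta)\to-\infty$.

Let $\beta_-\in(0,b]$ be the smallest root of $z(\beta)=z_0$. By Lemma \ref{entropy}, $\Phi$ is analytic on $(-\infty,z_0)$. The identity $\Phi(z(\beta))=L(\beta)$ holds for small $\beta$ by Lemma \ref{logdet}. It extends to $(0,\beta_-)$ by analyticity, and to $\beta_-$ by monotone convergence. The value $L(\beta_-)$ does not depend on the subsequence, so Lemma \ref{entropy} gives
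\begin{equation}\label{limit}
\lim 2D_n/n=\lim 2D_n^+/n=L(b)-L(\beta_-).
\end{equation}

\emph{Shape of $z(\beta)$.} Denote $\partial_\beta$ by a dot, and let $\omega=\dot r/r$ and $g=r(s_c)/\theta$. Then $\dot h'=r\omega$ and $\omega'=2\dot h$, with $\dot h(0)=1$ and $\omega(0)=1/\beta$. Both $\dot h$ and $\omega$ are therefore positive. The ratio $Y=\dot h/\omega>0$ solves $Y'=r-2Y^2$ with $Y(0)=\beta$. By comparison, $Y$ is strictly increasing in $\beta$. Since $(Y-h)'=-2Y^2$,
\[
g\dot z=(\dot h-h\omega)(s_c)=\omega(s_c)\Big(1-2\int_0^{s_c}Y^2\,ds\Big).
\]
So $\dot z$ has at most one zero in $(0,b]$, and can only change sign from positive to negative. Moreover, $((1+h)\omega-\dot h)'=2(1+h)\dot h$, and $(1+h)\omega-\dot h$ vanishes at $s=0$. This gives $\dot L=-g\dot z$. Integrating by parts,
\begin{equation}\label{area}
L(b)-L(\beta_-)=\int_{\beta_-}^b\big(z(\beta)-z_0\big)\,\dot g\,d\beta,\qquad\dot g>0.
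\end{equation}
If $\dot z(b)\ge0$, then $\beta_-=b$ and \eqref{area} is zero. If $\dot z(b)<0$, then $\beta_-$ is the only root in $(0,b)$ and $z>z_0$ on $(\beta_-,b)$, so \eqref{area} is positive.

\emph{The threshold.} At $s=s_c$ and for $\beta$ near $b$, we have $\theta/z=h+1+a/h$. At $\beta=b$ we have $a=0$, $\dot a=-b$ and $h(s_c)=\theta$. Hence $\dot z(b)$ has the sign of $b/\theta-\dot h(s_c)$. Differentiating the first identity in \eqref{closed} gives
\begin{align*}
\frac{b/\theta-\dot h(s_c)}{b\theta v}
&=\frac1{\theta^2v}-\frac1{b^2(b-1)}+\int_{b-1}^\theta\frac{dx}{x^2(1+x)^2}\\
&=\frac1{\theta^2v^2}-\int_{b-1}^\theta\frac{2\,dx}{x(1+x)^3}
=\frac1{\theta^2v^2}\Big(1-2\theta^2\int_0^c\frac{(1+\theta\kappa)^2}{1-\kappa}\,d\kappa\Big).
\end{align*}
The second equality integrates the derivative of $1/(x(1+x)^2)$ over $[b-1,\theta]$. The third substitutes $x=\theta(1-\kappa)/(1+\theta\kappa)$. Thus $\dot z(b)<0$ if and only if $c>c_*$.

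\emph{The formula.} Let $c>c_*$ and $\xi=h(s_c)$. The equation $z(\beta)=z_0$ says that $r(s_c)=v\xi$, that is, $\xi>0$ and $a=\xi(\theta-\xi)$. By \eqref{closed}, solutions of \eqref{pair} thus correspond exactly to roots in $(0,b)$, and there is one such root. Substituting $r(0)r(s_c)=(b-1)v\beta\xi$ into \eqref{closed}, at $\beta_-$ and at $b$, turns \eqref{limit} into \eqref{info}.

\emph{The limit $c\uparrow1$.} Data processing gives $\cI(\theta,c)\le\cI(\theta,1)$. For the reverse bound, take $\epsilon=s_c^{-2/3}$ and $\beta=1-\epsilon$. As long as $h\le-\epsilon/2$, we have $r(s)\le\theta e^{-s_c}e^{(1-\epsilon)s}$, and hence
\[
h+\epsilon\le\theta e^{-\epsilon s_c}/(1-\epsilon)<\epsilon/2
\]
for $c$ near $1$. So $-\epsilon\le h\le-\epsilon/2$ on all of $[0,s_c]$, and $z(\beta)<0$. Since $(1+h)^2=(\log r)'+h^2$,
\[
\Phi(z_0)\le\Phi(z(\beta))=L(\beta)=s_c+\log(A/\beta)+\int_0^{s_c}h^2\,ds=s_c+\log v+o(1).
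\]
As $b\to1$, Lemma \ref{entropy} gives $2\cI(\theta,c)\ge\theta-\log v-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $n$ as in Section II-B. Then $n/p\to\infty$, $n\le p\log p$ and $n=o(\log\gamma)$. Assume first that $c<1$.

(a) Let $\bar n$ be a multiple of $n$ with $\bar n\sim(\log\gamma)^2$. As in \cite{Lai}, there is a $\tau$ such that $\Pp^\infty(T>\tau)>0$ and
\[
\Pp^\infty(T\le\tau+\bar n\mid T>\tau)\le\bar n/\gamma.
\]
Otherwise we would have $\E^\infty[T]<\bar n\sum_{j\ge0}(1-\bar n/\gamma)^j=\gamma$. Put $\bar d=\E^\tau[T-\tau\mid T>\tau]$. Condition both $\Pp^\tau$ and $\Pp^\infty$ on $T>\tau$. The conditioned laws agree on $\cG_\tau$. Reveal the band in blocks of $n$ samples after $\tau$, until $T$ has occurred or $\bar n$ samples have been used. Under the conditioned $\Pp^\tau$, the expected number of blocks is at most $\bar d/n+1$.

Given all earlier vectors, the new band entries of a block are a function of the band within that block and its first $w-1$ vectors. Their two conditional laws thus have KL divergence at most $D_n^+$. Under $\Pp^\infty$, this conditional law depends on the earlier vectors only through their band. By convexity of the divergence, the bound $D_n^+$ therefore persists when we condition on the earlier band alone.

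Apply the chain rule to the stopped observation, then data processing to the event $\{T\le\tau+\bar n\}$, and then Markov's inequality. This gives
\[
\Big(\frac{\bar d}n+1\Big)D_n^+\ge\Big(1-\frac{\bar d}{\bar n}\Big)\log\frac\gamma{\bar n}-\log2.
\]
Along any subsequence on which $\bar d/\log\gamma$ is bounded, Proposition \ref{rate} yields $(\cI+o(1))(\bar d+n)\ge(1-o(1))\log\gamma$. This proves (a).

(b) By (F4), $\E^\infty[T_{\rm B}]\ge\gamma$. Fix $0<\epsilon<1/\theta$. Since $\Lambda=\E^\infty[v^{-n/2}e^{z_0|y|^2/2}\mid\cG_n]$ and $(1+\epsilon)z_0<1$, Jensen's inequality gives $\E^0\Lambda^\epsilon=\E^\infty\Lambda^{1+\epsilon}\le e^{Cn}$. Hence $\E^0[((\log\Lambda)^+)^2]=O(n^2)$. We allow one extra block for the one that contains the change. By (F4) and Proposition \ref{rate},
\[
\overline{\rm EDD}(T_{\rm B})\le n+\frac{n\log\gamma}{D_n}+O\Big(\frac{n^3}{D_n^2}\Big)=(1+o(1))\frac{\log\gamma}{\cI(\theta,c)}.
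\]
Part (a) gives the matching lower bound.

Finally, let $c\ge1$. The argument for (a) applies with the full data in place of the band, and with $n\,\cI(\theta,1)$ in place of $D_n^+$. For (b), run $T_{\rm B}$ with windows of length at most $\lfloor c'p\rfloor$, where $c_*<c'<1$. Let $c'\uparrow1$ slowly enough with $p$, and use the last assertion of Proposition \ref{rate}.
\end{proof}

\end{document}
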